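# Tight $2^{\Theta(n^{3/2})}$ Bounds on Branch-and-Cut Trees for the Minimum Edge Blocker Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum edge blocker dominating set problem (EBDP) asks for the fewest edge deletions that raise the minimum weight of a dominating set to a target $r$. Its known exact method is branch-and-cut with whip inequalities and branching on single variables. We show that on vertex-weighted graphs with $n$ vertices, a smallest such search tree has worst-case size $2^{\Theta(n^{3/2})}$. The lower bound needs no complexity assumption. It survives the addition of all valid inequalities with at most $\varepsilon n^{3/2}$ nonzero coefficients, for some constant $\varepsilon>0$. The upper bound yields an exact algorithm with running time $2^{O(n^{3/2})}$, whereas enumeration takes time $2^{\Theta(n^2)}$ on dense graphs. No algorithm can lower the exponent $3/2$ unless 3-SAT with $M$ clauses is solvable in time $2^{O(M^{1-\delta})}$ for some $\delta>0$. We also solve unweighted instances in time $2^{O(n\log^2 n)}$, and show that edge deletion costs can force trees of size $2^{\Omega(n^2/\log n)}$.

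**Keywords:** network interdiction, minimum weighted dominating set, branch-and-cut, exact exponential algorithms, extension complexity

## 1 Introduction

A blocker problem measures the robustness of a network by the number of elements that must fail before some optimal value crosses a threshold. When the failing elements are edges, a graph on $n$ vertices can offer $2^{\Theta(n^2)}$ candidate solutions. It is rarely clear how much of this space an exact method has to explore.

We answer this question for the *minimum edge blocker dominating set problem (EBDP)* of Mahdavi Pajouh et al. (2015) and for the branch-and-cut approach that they proposed.

### 1.1 Problem description and motivation

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and positive rational vertex weights $\mathbf w$. Write $W(D)$ for the weight of $D\subseteq V$. The set $D$ is *dominating* if every vertex outside $D$ has a neighbor in $D$, and $\gamma^{\mathbf w}(G)$ is the least weight of such a set. Given $0<r\le W(V)$, a set $S\subseteq E$ is *feasible* if $\gamma^{\mathbf w}(G-S)\ge r$. Supersets of feasible sets are feasible. EBDP asks for the least size $z^*$ of a feasible set. The convex hull of the incidence vectors of feasible sets is denoted by $\mathcal P_G(r)$.

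A *whip* $H$ of a dominating set $D$ consists of one edge from each vertex of $V\setminus D$ to $D$. Let $\kappa(D,r)$ be the least number of vertices that must be added to $D$ to reach weight $r$. Mahdavi Pajouh et al. (2015) show that $\mathbf z\in\{0,1\}^E$ represents a feasible set exactly when it satisfies all *whip inequalities*
$$\sum_{e\in H}z_e\ge\kappa(D,r).$$
Their algorithm adds these inequalities lazily and branches on single variables. It uses a subfamily that still excludes every infeasible 0–1 vector, and our results hold for either family.

In their experiments, no 25-vertex random instance of density at least 0.5 was solved within an hour. This raises the question of how much better branching rules or stronger cuts can achieve. The following definition covers both.

**Definition 1.** *Let $\mathcal F$ be a family of inequalities valid for $\mathcal P_G(r)$. Consider a binary tree in which each internal node branches into $z_e=0$ and $z_e=1$ for some edge $e$. The linear program of a node minimizes $\sum_e z_e$ over $[0,1]^E$, subject to $\mathcal F$ and the fixings on the path to that node. The tree is* complete for $\mathcal F$ *if the program of every leaf is infeasible or has value greater than $z^*-1$.*

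Every run of the algorithm of Mahdavi Pajouh et al. (2015) produces a tree that is complete for the whip inequalities. This is so for any branching variables, node order and initial incumbent. An inequality is *$p$-sparse* if it has at most $p$ nonzero coefficients. Whip inequalities are $n$-sparse.

Throughout, $\log$ has base 2, and running times omit factors polynomial in the input length.

### 1.2 Previous work and our contributions

Mahdavi Pajouh et al. (2015) proved that EBDP is NP-hard and identified facets of $\mathcal P_G(r)$. With unit weights and $r$ one above the domination number, $z^*$ is the *bondage number*. Whips were used for that parameter by Chvátal and Cook (1990). Computing it is NP-hard (Hu and Xu, 2012). Hamada et al. (2026) showed that its decision version is $\Sigma_2^p$-complete and gave algorithms for bounded treewidth. Grüne and Wulf (2026) proved $\Sigma_2^p$-completeness when the attacker forbids vertices instead. For EBDP on general graphs, we know of no earlier upper bound below $2^{O(n^2)}$, and of no lower bound whose exponent is superlinear in $n$.

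Exponential lower bounds for branch-and-bound go back to Jeroslow (1974); see also Dey et al. (2023). The closest precedent for our exponent is due to Kowalik et al. (2016). They excluded running time $2^{o(n^{3/2})}$ for rainbow coloring under the Exponential Time Hypothesis (ETH), against an upper bound of $2^{O(n^2)}$. For EBDP we obtain matching bounds, and our lower bounds on trees are unconditional.

Several of our tools have earlier sources.

- Storing variables on edges, after a greedy coloring that prevents interference, follows Kowalik et al. (2016).
- Our selectors and checks adapt the textbook reduction from multicolored independent set to dominating set (Cygan et al., 2015).
- Section 3 uses Tseitin's parity systems on expanders (Urquhart, 1987), whose local consistency is known from Grigoriev (2001). Leaves are counted in the manner of Pudlák and Impagliazzo (2000).
- Section 4 isolates both ends of an edge, as in the bondage bound of Bauer et al. (1983). Its greedy step resembles that of Kleitman and Winston (1982).

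The main new ingredients are a construction that remains sound when the deletion budget far exceeds every degree, and an exchange argument applied at all scales in turn.

Section 2 encodes constraint systems with $N$ variables in graphs with $O(N^{2/3})$ vertices. Section 3 derives the lower bound on trees, and Section 4 gives the matching upper bound and the algorithm. Section 5 treats bounded weights, deletion costs and the size of linear descriptions of $\mathcal P_G(r)$. Section 6 lists what remains open.

## 2 Computational complexity and encoding of constraint systems

**Definition 2.** *A $(q,\Delta)$-system consists of variables with values in $\{1,\dots,q\}$ and a list of forbidden pairs $\{(x,c),(x',c')\}$ with $x\ne x'$. Each variable shares forbidden pairs with at most $\Delta$ others. A* solution *assigns a value to every variable and contains no forbidden pair.*

We regard $q\ge3$ and $\Delta$ as constants.

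**Theorem 1.** *Given a $(q,\Delta)$-system with $N_0\ge4$ variables and an integer $k$ with $\log N_0\le k\le N_0^{1/3}$, one can construct in polynomial time an instance of EBDP and an integer $N\ge N_0$ with the following properties. The graph has $O(N_0/k)$ vertices and integer weights of size $O(k)$. Moreover, $z^*\ge N$, with equality if and only if the system has a solution.*

### 2.1 Construction

The construction has positive integer parameters $k\ge2$, $a$, $g_0$ and $h$, with $g_0ak\ge N_0$. They are left free for reuse in Section 5.

Color the variables greedily with $\Delta+1$ colors, so that variables sharing a forbidden pair get different colors. Split each color class into $g_0$ *groups*, and pad each group with unconstrained variables to size exactly $ak$. There are now $g=(\Delta+1)g_0$ groups and $N=gak$ variables. Arrange each group in $a$ rows of $k$ variables.

**Rows and columns.** Group $i$ has a set $A_i$ of $a$ *row vertices*, one per row, of weight $k+1$. It also has a set $B_i$ of $qk$ *column vertices* of weight 1, indexed by pairs $(p,c)$ with $1\le p\le k$ and $1\le c\le q$. Put $A=\bigcup_iA_i$ and $B=\bigcup_iB_i$. Make $A$ a clique, and join $A_i$ completely to $B_i$.

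The edges between $A$ and $B$ are *value edges*. The edge from row $u$ to column $(p,c)$ stands for giving value $c$ to the $p$th variable of $u$. Two value edges *conflict* if they are different values of one variable or form a forbidden pair. There are $O(N)$ conflicts. The row ends of two conflicting edges either coincide or lie in different groups.

**Selectors.** Give the vertices of $A\cup B$ distinct codes of $b=\lceil\log|A\cup B|\rceil=O(\log N)$ bits. A conflict $\{uv,u'v'\}$ is described by the $4b$ bits that code $u,v,u',v'$. Take sets $K_1,K_2$ of sizes $O(\sqrt{N/b})$ and $O(\sqrt{Nb})$. Fill each cell of a table indexed by $K_1\times K_2$ with the description of a conflict, so that every conflict appears.

Add $s=4b+2$ disjoint cliques, called *selectors*, whose vertices have weight 1. Two of them are $K_1$ and $K_2$. The others are the pairs $\{o_{j,0},o_{j,1}\}$ for $1\le j\le4b$, and they represent bits.

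**Checks.** A *check* is a vertex of weight $s+2$, specified by a *premise* $P$ and a *conclusion* $Z$. The premise is a set of vertices from distinct selectors. The check is joined to all of $Z$ and, for each vertex of $P$, to all other vertices of the same selector. There are two types.

1. For each $\sigma\in K_1$, each $j\le4b$ and each $\beta\in\{0,1\}$, take $P=\{\sigma,o_{j,\beta}\}$. Let $Z$ be the set of $\tau\in K_2$ such that bit $j$ of cell $(\sigma,\tau)$ equals $\beta$.
2. For each of the four blocks of $b$ bit positions and each $v\in A\cup B$, let $P$ be the $b$ vertices that spell the code of $v$ in that block. Let $Z=\{v\}$.

Each check is adjacent to at most one column.

**Hubs.** Add $h$ *hubs* of weight $s+1$. Join each hub to every other vertex outside $B$, including the other hubs.

Finally, set
$$r=g(2k+1)+s+1.$$
The largest weight is $\mu=\max\{k+1,s+2\}$, and
$$n=O\big(ga+gk+h+\sqrt{N\log N}\big).\tag{1}$$

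We use the checks only through the following observation.

**Claim 1.** *Let $D$ contain no check, no hub, and exactly one vertex of each selector, including $\sigma\in K_1$ and $\tau\in K_2$. Then $D$ dominates all checks if and only if its bit vertices spell cell $(\sigma,\tau)$ and it contains all ends of the conflict in that cell.*

*Proof.* A check is dominated exactly when $P\not\subseteq D$ or $Z\cap D\ne\emptyset$. The checks of type 1 therefore say that the chosen bits agree with the cell. Given this, those of type 2 say that the four coded vertices belong to $D$. ∎

### 2.2 Characterization of the optimal solutions

For $S\subseteq E$ and a row $u$, let $d(u)$ be the number of value edges of $S$ at $u$. Call $u$ *tight* if $d(u)=k$.

**Proposition 1.** *If $d(u)\ge k$ for every row, and no two value edges of $S$ at tight rows conflict, then $S$ is feasible.*

*Proof.* We may assume that $S$ contains only value edges. Suppose that $D$ dominates $G-S$ and $W(D)\le r-1$. Let $B_i'$ consist of the columns of $B_i$ that lie in $D$ or are adjacent to a check in $D$. Put
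$$f_i=(k+1)|D\cap A_i|+|B_i'|.$$
There are three cases.

- If $D\cap A_i=\emptyset$, then $B_i'=B_i$ and $f_i=qk\ge2k+2$.
- If $|D\cap A_i|\ge2$, then $f_i\ge2k+2$.
- If $D\cap A_i=\{u_i\}$, then $B_i'$ contains every column whose edge to $u_i$ lies in $S$. Hence $f_i\ge k+1+d(u_i)\ge2k+1$.

Let $D$ contain $n_1$ checks and hubs in total, and $n_2$ selector vertices. Each check contributes at most one column to the sets $B_i'$, so
$$g(2k+1)+s\ \ge\ W(D)\ \ge\ \sum_i f_i+(s+1)n_1+n_2 .$$
It follows that $n_1=0$. A selector can then be dominated only from within, so $n_2\ge s$, and equality holds throughout.

Thus $D$ has exactly one vertex in each selector and exactly one row $u_i$ in each group. Each $u_i$ is tight, and $D\cap B_i$ is exactly the set of columns whose edge to $u_i$ lies in $S$. By Claim 1, $D$ contains all ends of some conflict. Both edges of that conflict therefore belong to $S$ and lie at tight rows, a contradiction. ∎

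For the converse, give value edges cost 1 and all other edges an integer cost $\theta\ge1$. EBDP is the case $\theta=1$.

**Proposition 2.** *Suppose that $\theta h>2a\mu$. Then every feasible set has cost at least $N$. The feasible sets of cost $N$ are exactly the sets of value edges that represent solutions of the padded system.*

*Proof.* A solution gives a set of cost $N$, which is feasible by Proposition 1.

Now let $S$ be feasible. Let $S_0$ be its set of value edges and $S_1=S\setminus S_0$. For a hub $y$, let $d(y)$ count the edges of $S$ at $y$.

Choose rows $u_i\in A_i$ for $1\le i\le g$, and a hub $y$. These vertices dominate $G-S$ once we add the other ends of the edges counted by $d(u_1),\dots,d(u_g),d(y)$. Feasibility gives
$$\sum_{i=1}^g d(u_i)+\mu\,d(y)\ \ge\ r-g(k+1)-(s+1)=gk.\tag{2}$$
Average (2) over all choices and multiply by $a$. Since an edge meets at most two hubs, we obtain
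$$|S_0|+\frac{2a\mu}{h}|S_1|\ge N.$$
As $2a\mu/h<\theta$, the cost of $S$ is at least $N$. Equality requires $S_1=\emptyset$ and $|S_0|=N$. In that case (2) is an equality on average, and hence for every choice of rows.

Suppose that such an $S$ contains conflicting edges $uv$ and $u'v'$. Choose $u_1,\dots,u_g$ to include both $u$ and $u'$. Let $D$ consist of these rows, the $gk$ columns cut off from them by $S$, and the $s$ selector vertices that address and spell a cell holding this conflict.

The set $D$ dominates all columns and selectors in $G-S$. It dominates all rows and hubs through $u_1$, and all checks by Claim 1. Its weight is $g(k+1)+gk+s=r-1$, a contradiction.

So $S$ has no conflict, and in particular it has at most one edge for each variable. Since $|S|=N$, it represents a solution. ∎

*Proof of Theorem 1.* Take $g_0=k$, $a=\lceil N_0/k^2\rceil$, $h=2a\mu+1$ and $\theta=1$. Then $N=\Theta(N_0)$, and $\mu=O(k)$ because $k\ge\log N_0$. Since $k\le N_0^{1/3}$, every term in (1) is $O(N_0/k)$. Proposition 2 completes the proof. ∎

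**Corollary 1.** *3-SAT with $M$ clauses reduces in polynomial time to EBDP on $O(M^{2/3})$ vertices. Hence an algorithm for EBDP with running time $2^{o(n^{3/2})}$ would solve 3-SAT in time $2^{o(M)}$. For $0<\delta<3/2$, running time $2^{O(n^{3/2-\delta})}$ would give time $2^{O(M^{1-2\delta/3})}$.*

*Proof.* Give each occurrence of a Boolean variable its own copy, and link the copies by a cycle of implications (Tovey, 1984). This leaves $O(M)$ clauses, with each copy in at most three of them.

Form a $(3,6)$-system with one variable per clause. Its value picks a literal of the clause, with a literal repeated in short clauses. Complementary picks are forbidden. Apply Theorem 1 with $k=\lfloor N_0^{1/3}\rfloor$, which is permitted for large $N_0$. ∎

**Remark 1.** Time $2^{o(M)}$ for 3-SAT would contradict ETH (Impagliazzo et al., 2001). Recent work studies algorithms in the setting where ETH fails (Kundu et al., 2026), and none of our theorems assumes it. Optimality of the exponent $3/2$ among all algorithms needs only the weaker assumption that 3-SAT has no $2^{O(M^{1-\delta})}$ algorithm for any $\delta>0$.

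## 3 Lower bound for branch-and-cut trees

**Theorem 2.** *There are constants $\varepsilon,C_0>0$ with the following property. For all large $n$ and all $\lambda$ with $C_0\log n\le\lambda\le\sqrt n$, some instance of EBDP has at most $n$ vertices, integer weights in $[1,\lambda]$, and at least $2^{\varepsilon\lambda n}$ leaves in every tree that is complete for a family of $\varepsilon\lambda n$-sparse valid inequalities.*

For large $n$, these families include the whip inequalities. Taking $\lambda=\sqrt n$ gives the lower bound $2^{\varepsilon n^{3/2}}$.

We use the existence of cubic expanders (Bollobás, 1988). There is a constant $\eta>0$ such that, for every large even $N_0$, some simple 3-regular graph $\Lambda$ on $N_0$ vertices has the following property: each set of $j\le N_0/2$ vertices is left by at least $\eta j$ edges.

Fix a vertex $x_0$ of $\Lambda$. Define a $(4,3)$-system whose variables are the vertices of $\Lambda$. The values of $x$ are the four 0–1 labelings of its edges that have the *prescribed parity*, which is odd at $x_0$ and even elsewhere. Two values are forbidden if they disagree on a common edge. Summing the parities shows that there is no solution. Put $\ell=\lfloor\eta N_0/25\rfloor$.

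**Claim 2.** *For each set $J$ of at most $2\ell$ variables, there is a distribution $\pi_J$ on assignments to $J$ without forbidden pairs. These can be chosen so that $\pi_J$ is a marginal of $\pi_{J'}$ whenever $J\subseteq J'$.*

*Proof.* Let $F$ be the set of edges of $\Lambda$ that meet $J$, so that $|F|<\eta N_0/4$. Then $\Lambda-F$ has a component with more than $N_0/2$ vertices. Otherwise some union of components would have between $N_0/4$ and $N_0/2$ vertices, contradicting expansion.

Choose $y$ in this large component. Then $y\notin J$, since the vertices of $J$ are isolated in $\Lambda-F$. Consider the 0–1 labelings of the edges of $\Lambda$ that violate the prescribed parity exactly at $y$. They exist, as a path from $x_0$ to $y$ shows. Pick one uniformly at random, and let $\pi_J$ be the law of its restriction to $F$.

Flipping the labels along a path in $\Lambda-F$ moves the violation and leaves $F$ unchanged. So $\pi_J$ does not depend on $y$. If $J\subseteq J'$, the large component for $J'$ lies inside the one for $J$, and the same $y$ serves both. ∎

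Extend Claim 2 to padding variables by always giving them value 1.

**Proposition 3.** *Apply the construction of Section 2.1 to this system, with $\theta h>2a\mu$ and with total cost as the objective. Every tree that is complete for a family of $\ell$-sparse valid inequalities has at least $2^\ell$ leaves.*

*Proof.* By Proposition 2, the optimal cost is at least $N+1$.

A *state* is an assignment $\xi$ to a set $X$ of at most $\ell$ variables with $\pi_X(\xi)>0$. It defines a point $\mathbf z^\xi$ as follows. On the value edge for $(x,c)$, its coordinate is the probability under $\pi_{X\cup\{x\}}$ that $x=c$, conditional on $\xi$. Its other coordinates are zero. This point has cost $N$.

We first show that $\mathbf z^\xi$ satisfies every $\ell$-sparse valid inequality. Let $J$ be the set of variables that have a value edge in the support of the inequality. Then $|X\cup J|\le2\ell$. Sample from $\pi_{X\cup J}$ conditional on $\xi$. Let $S$ contain the sampled value edge of each variable in $J$, and all value edges of each variable outside $J$.

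Every row has $d(u)\ge k$. A tight row has all its variables in $J$, so the edges of $S$ at tight rows do not conflict. By Proposition 1, $S$ is always feasible. Its expected incidence vector agrees with $\mathbf z^\xi$ on the support of the inequality, so $\mathbf z^\xi$ satisfies the inequality.

We now prove the following by induction on the height of a node: if $\mathbf z^\xi$ respects the fixings at the node, then the node has at least $2^{\ell-|X|}$ leaves below it. Such a node is not a leaf, since its program has value at most $N$. The case $|X|=\ell$ is trivial, so let $|X|<\ell$. Let the node branch on $e$.

If $z^\xi_e\in\{0,1\}$, apply the induction hypothesis to the corresponding child, with the same state.

Otherwise $e$ is the value edge for some $(x,c)$ with $x\notin X$. Both $c$ and some $c'\ne c$ have positive conditional probability. Extending $\xi$ by $x=c$ and by $x=c'$ gives two states, with $z_e=1$ and $z_e=0$ respectively. Conditioning preserves probabilities equal to 0 or 1, so both states respect all earlier fixings. Each child therefore has at least $2^{\ell-|X|-1}$ leaves below it.

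The empty state at the root gives the result. ∎

*Proof of Theorem 2.* Choose $C_1\ge1$ so that, for $(4,3)$-systems, Theorem 1 gives at most $C_1N_0/k$ vertices and weights at most $C_1k$. Put
$$k=\lfloor\lambda/(2C_1)\rfloor,\qquad N_0=2\lfloor nk/(2C_1)\rfloor .$$
If $C_0$ and $n$ are large, then $\log N_0\le k\le N_0^{1/3}$. The resulting instance has at most $n$ vertices and weights at most $\lambda$. Proposition 3 applies with $\ell=\Omega(N_0)=\Omega(\lambda n)$. ∎

## 4 Exact algorithm matching the lower bound

**Theorem 3.** *The following hold for every instance of EBDP, with arbitrary positive weights.*

(a) *Some tree with $2^{O(n^{3/2})}$ nodes is complete for the whip inequalities.*

(b) *All optimal solutions can be listed in time $2^{O(n^{3/2})}$ and polynomial space.*

We describe the branching rule as a procedure that examines an unknown set $S\subseteq E$. Examining an edge reveals whether it is *deleted* (in $S$) or *kept* (not in $S$). Ties are broken in a fixed order.

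---

**Algorithm 1.** $\mathrm{PROBE}(t)$, for an integer $1\le t\le n$.

1. Set $C\leftarrow\emptyset$.
2. Scan the vertices in nonincreasing order of weight, stopping as soon as $|C|=2t$. At a vertex $x\notin C$, examine its edges to $V\setminus C$ one at a time until a kept edge $xy$ is found. If one is found, add $x$ and $y$ to $C$, and call $x$ a *leader*.
3. Set $U\leftarrow V\setminus C$ and $Q\leftarrow\emptyset$.
4. For each $y\in V\setminus C$ in turn, examine all edges from $y$ to $U$. If more than $n/t$ of them are kept, add $y$ to $Q$ and remove the other ends of these kept edges from $U$.

---

The procedure sees few kept edges. Yet if $S$ is feasible, it sees nearly as many deleted edges as an optimal solution contains.

**Proposition 4.** *Let $Y$ be the set of edges examined by $\mathrm{PROBE}(t)$. Then $|Y\setminus S|\le3n^2/t$. If $S$ is feasible, then $|S\cap Y|\ge z^*-2tn$.*

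*Proof.* Step 2 sees at most $t$ kept edges. In Step 4, the vertices put into $Q$ account for at most $n$ kept edges, because each such edge removes a vertex from $U$. Every other vertex accounts for at most $n/t$. The total is at most $t+n+n^2/t\le3n^2/t$.

From now on, $C$, $U$ and $Q$ denote the final sets. Let $R$ be the set of leaders. We claim that
$$W(Q)\le W(R).\tag{3}$$
Each vertex of $Q$ removes more than $n/t$ vertices from $U$, so $|Q|<t$. A vertex $y\in Q$ lies outside $C$ and has a kept edge to $V\setminus C$. Step 2 must therefore have stopped before reaching $y$. Hence, if $Q\neq\emptyset$, there are $t$ leaders, each at least as heavy as every vertex of $Q$. This proves (3).

Let $S$ be feasible. Let $S'$ consist of $S\cap Y$ and all edges that meet $C$. We show that $S'$ is feasible.

Take a dominating set $D$ of $G-S'$. The vertices of $C$ are isolated in that graph, so $C\subseteq D$. The set $D'=(D\setminus R)\cup Q$ dominates $G-S$, for the following reasons.

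- The non-leaders of $C$ belong to $D'$, and each leader has a kept edge to one of them.
- Each vertex outside $C\cup U$ has a kept edge to $Q$.
- A vertex of $U\cap D$ belongs to $D'$. A vertex of $U\setminus D$ has an edge of $G-S'$ to $D\setminus C$. That edge was examined in Step 4 and is not in $S\cap Y$, so it is kept.

By (3), $W(D)\ge W(D')\ge r$. Thus $S'$ is feasible, and $z^*\le|S'|\le|S\cap Y|+2tn$. ∎

*Proof of Theorem 3.* Put $j_0=\lfloor\log n\rfloor$. For $j=j_0,j_0-1,\dots,0$, let *phase $j$* run $\mathrm{PROBE}(2^j)$. A final phase, numbered $-1$, examines all remaining edges. Branch on an edge when it is examined for the first time, and reuse the answer afterwards. This defines a binary tree whose leaves are all the subsets of $E$. Set
$$\alpha_j=4n^2/2^j,\qquad \beta_j=4\cdot2^jn .$$
On every path, phase $j$ has at most $\alpha_j$ branchings answered "kept". For $j\ge0$ this follows from Proposition 4, and for $j=-1$ it is trivial.

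Call a node *admissible* if, on the path to it, each phase $j$ has at most $\beta_j$ branchings answered "deleted".

*Counting admissible nodes.* Walk down the tree at random, answering "deleted" in phase $j$ with probability $\beta_j/(\alpha_j+\beta_j)$. Each admissible leaf is reached with probability at least
$$\prod_j\Big(\frac{\alpha_j}{\alpha_j+\beta_j}\Big)^{\alpha_j}\Big(\frac{\beta_j}{\alpha_j+\beta_j}\Big)^{\beta_j}.$$
Put $\rho_j=2^j/\sqrt n$, so that $\alpha_j=4n^{3/2}/\rho_j$ and $\beta_j=4n^{3/2}\rho_j$. The number of admissible leaves is then at most
$$\exp\Big(4n^{3/2}\sum_j\phi(\rho_j)\Big),\qquad \phi(\rho)=\frac{\ln(1+\rho^2)}{\rho}+\rho\ln(1+\rho^{-2}).$$
We have $\phi(\rho)=\phi(1/\rho)$, and $\phi(\rho)\le(1+\ln(1+\rho^2))/\rho$ for $\rho\ge1$. The $\rho_j$ form a geometric progression with ratio 2, so the sum is bounded by an absolute constant.

Every admissible node lies above an admissible leaf, obtained by keeping all remaining edges. Hence there are $2^{O(n^{3/2})}$ admissible nodes.

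*Part (a).* At a node, let $I_0$ and $I_1$ be the sets of edges fixed as kept and as deleted. Stop branching as soon as $E\setminus I_0$ is infeasible or $|I_1|\ge z^*$. One of these conditions holds once all edges are fixed.

In the first case, the incidence vector of $E\setminus I_0$ violates a whip inequality. Its coefficients are nonnegative, so the program of the node is infeasible. In the second case, the program is infeasible or has value at least $z^*$. The truncated tree is therefore complete.

It remains to show that all its nodes are admissible. Phase $j_0$ needs no argument, since $\beta_{j_0}>m$. Consider a node of the truncated tree that branches in a phase $j<j_0$. The set $E\setminus I_0$ is feasible and agrees with all answers so far. Proposition 4 with $t=2^{j+1}$ shows that at least $z^*-\beta_j$ edges were fixed as deleted before phase $j$. Since $|I_1|<z^*$, fewer than $\beta_j$ have so far been fixed as deleted in phase $j$. So both children respect the limit for that phase.

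*Part (b).* Let $S$ be optimal and $j<j_0$. By Proposition 4, at most $\beta_j$ edges of $S$ remain unexamined after phase $j+1$. Hence $S$ is an admissible leaf.

Admissibility does not refer to $z^*$, so the admissible nodes can be traversed by depth-first search. Test each leaf for feasibility by trying all $2^n$ vertex sets. One traversal finds $z^*$, and a second lists the optimal solutions. ∎

**Corollary 2.** *Over instances with at most $n$ vertices, each of the following has maximum $2^{\Theta(n^{3/2})}$:*

(i) *the size of a smallest tree that is complete for the whip inequalities;*

(ii) *the number of optimal solutions.*

*Proof.* The upper bounds follow from Theorem 3, and the lower bound in (i) from Theorem 2. For (ii), apply Theorem 1 with $k=\lfloor N_0^{1/3}\rfloor$ to a system without forbidden pairs. By Proposition 2, there are $q^N$ optimal solutions on $O(N^{2/3})$ vertices. ∎

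## 5 Effect of vertex weights and deletion costs

### 5.1 Bounded weights

The hardest instances above use weights of order $\sqrt n$. The next result shows that, up to logarithmic factors, such weights are necessary for hardness at this scale.

**Theorem 4.** *If all weights lie in $[1,\lambda]$, then all optimal solutions can be listed in time $2^{O(\lambda n\log^2n)}$. In particular, unweighted EBDP is solvable in time $2^{O(n\log^2n)}$.*

*Proof.* For $L\subseteq V$, let $E_L$ be the set of edges that meet $L$. Put $K=\lambda n(3\ln n+5)$. We show that every optimal solution $S$ differs from some $E_L$ in at most $2(K+n)$ edges. Enumerating $L$ and the difference then proves the theorem.

Degrees and neighbors refer to $G-S$. If the degree sum is at most $K$, take $L=V$. Otherwise, order the vertices by nondecreasing degree, and let $L$ be the shortest prefix whose degree sum exceeds $K$. Then $|E_L\setminus S|\le K+n$. Let $d\ge1$ be the largest degree in $L$.

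Every vertex outside $L$ has degree at least $d$. So, given any subset of $V\setminus L$, some vertex is adjacent to at least a fraction $d/n$ of it. Greedy selection yields a set $Q$ that dominates $V\setminus L$, with $|Q|\le(n/d)(\ln n+1)$.

Let $t=\lceil2\lambda\rceil\le3\lambda$. While some vertex has at least $t$ unmarked neighbors in $L$, call it a *center* and mark $t$ of them. At the end, the unmarked vertices of $L$ have degree sum at most $(t-1)n\le2\lambda n$. The number $p$ of marking steps therefore satisfies
$$p\ge\frac{K-2\lambda n}{3\lambda d}=\frac nd(\ln n+1)\ge|Q|.$$

The centers, the set $Q$ and the unmarked vertices of $L$ together dominate $G-S$. Hence
$$r\le\lambda p+\lambda|Q|+W(L)-tp\le W(L).$$
Deleting $E_L$ isolates every vertex of $L$, so $E_L$ is feasible. By optimality, $|S|\le|E_L|$. This gives $|S\setminus E_L|\le|E_L\setminus S|\le K+n$. ∎

### 5.2 Deletion costs and the convex hull of feasible solutions

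Mahdavi Pajouh et al. (2015) suggest studying EBDP with a deletion cost on each edge. Definition 1 extends to integer costs by using total cost as the objective. Theorem 3 does not extend.

The *extension complexity* of a polytope is the least number of inequalities in a linear system, possibly with extra variables, that projects onto it. Göös et al. (2018) constructed an infinite family of bounded-degree graphs whose independent set polytopes have extension complexity $2^{\Omega(N_0/\log N_0)}$, where $N_0$ is the number of vertices.

**Theorem 5.**

(a) *There is a constant $\varepsilon>0$ with the following property. For all large $n$, some instance with at most $n$ vertices and two distinct integer edge costs has at least $2^{\varepsilon n^2/\log n}$ leaves in every tree that is complete for a family of $(\varepsilon n^2/\log n)$-sparse valid inequalities.*

(b) *For infinitely many $n$, some vertex-weighted instance on $n$ vertices has a polytope $\mathcal P_G(r)$ of extension complexity $2^{\Omega(n^2/\log^2n)}$.*

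*Proof.* Use the construction with $g_0=h=1$, $a=k=\lceil\sqrt{N_0}\rceil$ and $\theta=2a\mu+1$. Then $N=\Theta(N_0)$, and (1) gives $\sqrt{N_0}\le n=O(\sqrt{N_0\log N_0})$. Hence $N_0=\Omega(n^2/\log n)$, and part (a) follows from Proposition 3.

For part (b), take a graph of Göös et al. (2018). Form a system with $q=3$ whose variables are its vertices, and forbid adjacent vertices from both taking value 1. By Proposition 2, the points of cost $N$ form a face of $\mathcal P_G(r)$ whose vertices are the solutions of the padded system.

Project this face onto the value edges $(x,1)$ of the original variables. The image is the independent set polytope. Taking faces and projections does not increase extension complexity, so the bound follows. ∎

There are at most $n^n$ whip inequalities, since a pair $(D,H)$ is determined by a map from $V$ to $V$. They can therefore form a vanishing fraction of any complete linear description of $\mathcal P_G(r)$. Such a description can even be much larger than the search tree of Theorem 3.

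## 6 Conclusion

For vertex-weighted EBDP, branch-and-cut with whip inequalities can be organized to use $2^{O(n^{3/2})}$ nodes. No choice of branching variables improves this order in the worst case, even with all $\varepsilon n^{3/2}$-sparse valid inequalities available. The bound is attained by an explicit algorithm. Under the assumption in Remark 1, no algorithm has a smaller exponent than $3/2$. These are worst-case statements, and we have not tested the branching rule experimentally.

Three questions remain open. The first is whether the bound $2^{O(n\log^2n)}$ for unweighted graphs can be improved, since our lower bounds require weights. The second is whether the logarithmic factors in Theorem 5 can be removed. The third is how large the trees must be when branching on general integer disjunctions is allowed, which Definition 1 does not cover.
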